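# Estimating the Unseen: A Short Proof via Gaussian Deconvolution

Claude

*Autonomous unpublished manuscript*

Valiant and Valiant [1, Addendum, Theorem 2] proved that a linear program, run on $cn/\log n$ draws from a distribution on at most $n$ elements, recovers the distribution's histogram to within relative earthmover distance $O(1/\sqrt c)$. This note A) compares the existing arguments with a new one, which uses no polynomial approximation; and B) gives the new proof in full, for the same algorithm, error bound and success probability.

## A Comparison with earlier proofs

The proof in [1], like its relatives in [2, 3, 4], builds an explicit earthmoving scheme out of "Chebyshev bumps". It must check that the bumps sum to one, expand them in Poisson functions, bound the coefficients, and estimate the transport cost in several regimes.

A second approach is to dualize and approximate Lipschitz test functions. Approximation by Poisson functions already appears in [5]. Han, Jiao and Weissman [6], Han and Shiragur [7], and Ma and Yang [8] take the dual approach for other estimators under the ordinary Wasserstein distance. They use Jackson-type theorems on local intervals, bound the coefficients of the resulting polynomials, and combine the intervals. The closest precedent for our Lemma 7 is the Poisson approximation theorem of [7], which has sharper coefficient bounds than are needed here.

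We also dualize, and we keep from [1] the plan of isolating "faithful" samples and rounding the true histogram to a feasible point. The proof is simpler in three respects.

First, the Chebyshev and Jackson machinery is replaced by a single convolution. An exact identity turns a Poisson count of mean $\lambda$ into a Gaussian centered at $\pm\sqrt\lambda$, whose variance does not depend on $\lambda$. Dividing by the Fourier transform of this Gaussian produces the coefficients for all small probabilities at once.

Second, we measure sampling error on the square-root scale. The delicate rescaling step in the feasibility proof of [1] then reduces to the triangle inequality in $\ell_2$.

Third, we compare the algorithm's output directly with the truth. We never need to show that the rounded histogram is close to the true one, and no earthmoving scheme is constructed.

The ingredients are classical. The identity is the representation of a noncentral chi-square law as a Poisson mixture of central ones [9, Ch. 29]. The convolution kernel is the deconvoluting kernel of Stefanski and Carroll [10]; see [11] for its use with Wasserstein distances. The square-root form of the Chernoff bound goes back, for binomials, to Okamoto [12]. Teh and Polyanskiy [13] have also related Poisson mixtures to Gaussian mixtures, with the Gaussian centered at $\lambda$ itself. The only outside tools used below are Chernoff bounds, Kantorovich–Rubinstein duality, and basic properties of the Fourier transform and the Gamma distribution.

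## B Proof of the main theorem

Logarithms are natural, $k$ is the sample size, and $\mathrm{poi}(\lambda,i)=e^{-\lambda}\lambda^i/i!$. For an element $a$ in the support of the distribution $p$, let $N_a$ be its count in the sample, and put $\lambda_a=kp(a)$. The *fingerprint* of the sample is $\mathcal F_i=|\{a:N_a=i\}|$ for $i\ge1$. The *histogram* of $p$ is $h(x)=|\{a:p(a)=x\}|$.

**Definition 1.** For a finitely supported $g:(0,1]\to[0,\infty)$, the *support size* and the *expected fingerprint* are
$$|g|=\sum_x g(x),\qquad E_i(g)=\sum_x g(x)\,\mathrm{poi}(kx,i).$$
We call $g$ a *generalized histogram* if $\sum_x xg(x)=1$.

We will often use the identities
$$\lambda\,\mathrm{poi}(\lambda,i-1)=i\,\mathrm{poi}(\lambda,i),\qquad \sum_{i\ge1} iE_i(g)=k\sum_x xg(x).\tag{1}$$

**Definition 2.** View a generalized histogram $g$ as placing mass $xg(x)$ at each point $x$. The *relative earthmover distance* $R(h,g)$ is the least cost of transporting the mass of $h$ onto that of $g$, when a unit carried from $x$ to $y$ costs $|\log(x/y)|$.

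Call $f:(0,\infty)\to\mathbb R$ a *test function* if $|f(\lambda)-f(\lambda')|\le|\log(\lambda/\lambda')|$ for all $\lambda,\lambda'$. Kantorovich–Rubinstein duality states that
$$R(h,g)=\sup_{f}\,\langle f,h-g\rangle,\qquad\text{where }\ \langle f,g\rangle=\sum_x xg(x)f(kx)$$
and the supremum is over test functions. Taking $f=\pm\log$ shows that the entropies of $h$ and $g$ differ by at most $R(h,g)$.

### B.1 The algorithm and its guarantee

Fix constants with $0.1>\mathcal B>\mathcal C>\mathcal B/2>0$, and write
$$K=k^{\mathcal B},\qquad L=k^{\mathcal C}.$$
This covers every choice allowed in [1], whose third constant $\mathcal D$ does not enter the algorithm. Let $X$ be the set of multiples of $1/k^2$ in $(0,(K+L)/k]$. In this notation, Linear Program 3 and Algorithm 2 of [1] read as follows.

**Linear Program.** Minimize $|v|$ over $v:X\to[0,\infty)$, subject to

- the *fingerprint constraint* $\displaystyle D(v):=\sum_{1\le i\le K}\frac{|\mathcal F_i-E_i(v)|}{\sqrt{\mathcal F_i+1}}\le K^2$;
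- the *mass constraint* $\displaystyle\sum_{x\in X}xv(x)+\sum_{i\ge K+2L}\frac ik\mathcal F_i=1$.

**Algorithm.** Find an optimal solution $v$. Return the generalized histogram $g$ obtained from $v$ by placing weight $\mathcal F_i$ at $i/k$ for each integer $i\ge K+2L$.

**Theorem.** *There are an absolute constant $C_0$, and constants $\delta>0$ and $k_0$ depending only on $\mathcal B,\mathcal C$, with the following property. Let $k\ge k_0$ and $n\le k^{1+\mathcal B/5}$, and let $p$ have support size at most $n$. With probability at least $1-e^{-k^{\mathcal B/5}}$ over $k$ independent draws from $p$, the linear program is feasible and the output $g$ satisfies*
$$R(h,g)\le C_0\sqrt{\frac{n}{k\log k}}+k^{-\delta}.$$
*In particular, for any $c>0$, if $k=cn/\log n$ and $n$ is sufficiently large, then $R(h,g)\le 2C_0/\sqrt c$ with probability at least $1-e^{-n^{\Omega(1)}}$.*

The last sentence is Theorem 2 of [1]. It follows from the general bound because $n/(k\log k)\to1/c$.

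### B.2 Outline of the proof

The proof has three steps. Lemma 4 shows that, with high probability, the counts and fingerprint entries are near their Poisson means on the square-root scale. Everything after that is deterministic. Lemma 5 finds a feasible point of support size about $n$, which bounds the support size of the output.

The last step, Lemma 7, approximates the part of a test function below the cutoff by a combination of Poisson functions, with error $O(1/\sqrt{\lambda\log k})$. The fingerprint constraint ensures that this combination barely distinguishes $g$ from $h$. The support bound ensures that the approximation error contributes only $O(\sqrt{n/(k\log k)})$.

Throughout, $k$ is sufficiently large in terms of $\mathcal B$ and $\mathcal C$, and
$$t=K^{1/5},\qquad n\le kt.$$
A quantity is *negligible* if it is $O(k^{-r})$ for every fixed $r$, with a constant depending only on $r,\mathcal B,\mathcal C$. Multiplying by a fixed power of $k$ preserves this property.

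### B.3 A feasible point of small support

One tail bound suffices for the whole proof. If $V$ has mean $\mu>0$ and is either Poisson or a sum of independent indicators, then for $s\ge 0$,
$$\Pr\big[\,|\sqrt V-\sqrt\mu|\ge s\,\big]\le2e^{-s^2}.\tag{2}$$
Indeed, the Chernoff bound for the tail beyond $z\ge0$, on either side of $\mu$, is $\exp(-(z\log(z/\mu)-z+\mu))$. Since $\log(z/\mu)\ge2(1-\sqrt{\mu/z})$ for $z>0$, this is at most $\exp(-(\sqrt z-\sqrt\mu)^2)$, with equality at $z=0$.

If an interval $[\alpha,\beta]\subseteq[0,2K]$ has length at least $L/2$, then
$$\sqrt\beta-\sqrt\alpha\ge\frac{L}{6\sqrt K}=\frac{k^{\mathcal C-\mathcal B/2}}6.\tag{3}$$
Together with (2), this gives what we call the *gap bound*: $\Pr[\mathrm{Poi}(\lambda)\ge\beta]$ is negligible for $\lambda\le\alpha$, and $\Pr[\mathrm{Poi}(\lambda)\le\alpha]$ is negligible for $\lambda\ge\beta$.

**Definition 3.** The sample is *faithful* if

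- $|\sqrt{\mathcal F_i}-\sqrt{E_i(h)}|\le t$ for all $1\le i\le2K$, and
- $|\sqrt{N_a}-\sqrt{\lambda_a}|\le t$ for all $a$.

**Lemma 4.** *The sample is faithful with probability at least $1-e^{-t}$.*

*Proof.* Suppose first that the sample size is drawn from $\mathrm{Poi}(k)$. The $N_a$ are then independent Poisson variables with means $\lambda_a$, and $\mathcal F_i$ is a sum of independent indicators with mean $E_i(h)$. By (2), the probability that some condition fails is at most $2(n+2K)e^{-t^2}$. The sample size equals $k$ with probability at least $1/(3\sqrt k)$. Conditioned on this event, the failure probability is at most $6\sqrt k\,(n+2K)e^{-t^2}\le e^{-t}$. $\square$

**Lemma 5.** *For a faithful sample, the linear program has a feasible point $v$ with $|v|\le n+k/K$.*

As in [1], we round $h$ to the grid and then correct its mass. The point to check is that scaling down excess mass does not move the expected fingerprint too far.

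*Proof.* The mass constraint says that $k\sum_x xv(x)=S$, where $S=\sum_{i<K+2L}i\mathcal F_i\le k$.

For each $a$ with $\lambda_a\le K+L$, round $p(a)$ down to a multiple of $1/k^2$ and place one unit of weight there, discarding it if the result is $0$. If the resulting mass is less than $S/k$, make up the deficit at the largest point of $X$. This takes weight at most $k/K$. Call the result $u$, and put
$$M=k\sum_xxu(x)\ge S,\qquad v=\frac SM\,u,$$
with $v=u$ if $M=0$. Then $v$ satisfies the mass constraint, and $|v|\le n+k/K$. It remains to bound $D(v)$. Let $1\le i\le K$.

*Rounding.* Each retained $\lambda_a$ moves by at most $1/k$, and $\mathrm{poi}(\lambda,i)$ has derivative in $[-1,1]$ and vanishes at $\lambda=0$. By the gap bound, the elements with $\lambda_a>K+L$ and the added weight contribute negligibly to $E_i$. Hence $|E_i(u)-E_i(h)|\le n/k+1\le t^2$. The square roots of these two quantities therefore differ by at most $t$, and faithfulness gives
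$$|\sqrt{\mathcal F_i}-\sqrt{E_i(u)}|\le2t.\tag{4}$$

*Scaling.* Suppose $M>S$, so that no weight was added. For $\lambda\le K+L$, the tail
$$\sum_{j\ge K+2L}j\,\mathrm{poi}(\lambda,j)=\lambda\Pr[\mathrm{Poi}(\lambda)\ge K+2L-1]$$
is negligible. Thus $M\le\sum_{a:\lambda_a\le K+L}\lambda_a\le1+\sum_{j<K+2L}jE_j(h)$. By faithfulness and the triangle inequality in $\ell_2$,
$$\sqrt M\le1+\Big(\sum_{j<K+2L}j\big(\sqrt{\mathcal F_j}+t\big)^2\Big)^{1/2}\le1+\sqrt S+2tK\le\sqrt S+3tK.$$
Since $E_i(u)\le M/i$ by (1), it follows that
$$0\le\sqrt{E_i(u)}-\sqrt{E_i(v)}=(\sqrt M-\sqrt S)\sqrt{\frac{E_i(u)}M}\le\frac{3tK}{\sqrt i}.\tag{5}$$
If $M=S$, then $v=u$ and this difference is zero.

By (4) and (5), we have $|\sqrt{\mathcal F_i}-\sqrt{E_i(v)}|\le5tK/\sqrt i$ and $\sqrt{\mathcal F_i}+\sqrt{E_i(v)}\le2\sqrt{\mathcal F_i}+2t\le4t\sqrt{\mathcal F_i+1}$. Multiplying these bounds and summing,
$$D(v)\le\sum_{1\le i\le K}\frac{20t^2K}{\sqrt i}\le40t^2K^{3/2}=40K^{1.9}\le K^2.\qquad\square$$

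### B.4 Matching fingerprints force matching histograms

We begin with the identity linking Poisson counts to Gaussians. For integers $j\ge0$, define probability densities on $\mathbb R$ by
$$\varphi(z)=\frac{e^{-z^2}}{\sqrt\pi},\qquad\rho_j(z)=\frac{z^{2j}e^{-z^2}}{\Gamma(j+\frac12)}.$$

**Lemma 6.** *If $\psi$ is bounded, continuous and even, and $b_j=\int\psi\rho_j$, then for all $y>0$,*
$$\sum_{j\ge0}b_j\,\mathrm{poi}(y^2,j)=(\psi*\varphi)(y).$$

*Proof.* Since $j!\,\Gamma(j+\frac12)=\sqrt\pi\,(2j)!/4^j$,
$$\sum_{j\ge0}\mathrm{poi}(y^2,j)\rho_j(z)=\frac{e^{-y^2-z^2}}{\sqrt\pi}\cosh(2yz)=\frac{\varphi(y-z)+\varphi(y+z)}2.$$
Integrate against $\psi(z)$, using dominated convergence and the evenness of $\psi$. $\square$

To approximate $f(\lambda)$ by Poisson functions, it therefore suffices to approximate $f(y^2)$ by a Gaussian convolution. Undoing this convolution on frequencies up to $T$ resolves features of width $1/T$, and enlarges the coefficients by about $e^{T^2/4}$. We can afford a small power of $k$, so $T$ can be of order $\sqrt{\log k}$. This is the source of the logarithmic saving in sample size.

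Set $\Lambda=K-2L$.

**Lemma 7.** *There is an absolute constant $C_1$ such that, for every test function $f$ vanishing on $[\Lambda,\infty)$, there are real numbers $b_0,b_1,\dots$ satisfying:*

1. *$\big|f(\lambda)-\sum_jb_j\,\mathrm{poi}(\lambda,j)\big|\le C_1/\sqrt{\lambda\log k}$ for all $\lambda>0$;*
2. *$|b_j|\le k^{0.2}$ for all $j$;*
3. *$b_j$ is negligible for $j\ge K-1$.*

*Proof.* Fix an even $C^\infty$ function $\eta:\mathbb R\to[0,1]$ that vanishes outside $[-1,1]$ and has $\eta(0)=1$. Let $T=\sqrt{0.4\log k}$, so that $e^{T^2/4}=k^{0.1}$, and define
$$w(z)=\frac1{2\pi}\int\eta(\xi)\cos(\xi z)\,d\xi,\qquad\kappa(z)=\frac1{2\pi}\int\eta(\xi/T)\,e^{\xi^2/4}\cos(\xi z)\,d\xi.$$
Both are even Schwartz functions, and $\int w=\eta(0)=1$. The Fourier transform of $\varphi$ is $e^{-\xi^2/4}$, so $(\kappa*\varphi)(z)=Tw(Tz)$. Bounding the integral directly, and after $r$ integrations by parts, gives
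$$|\kappa(z)|\le Tk^{0.1},\qquad|\kappa(z)|\le O_r\big(T^{r+1}k^{0.1}|z|^{-r}\big).\tag{6}$$

Define
$$G(y)=f\big((|y|+1/T)^2\big),\qquad\psi=G*\kappa,\qquad b_j=\int\psi\rho_j.$$
The function $G$ is even, vanishes for $|y|\ge\sqrt\Lambda$, and satisfies $|G|\le\log(\Lambda T^2)\le\log k$. Thus $\|G\|_1\le2\sqrt K\log k$. So $\psi$ is continuous and even, with $|\psi|\le\|G\|_1Tk^{0.1}\le k^{0.2}$. This proves property 2.

For property 1, let $y=\sqrt\lambda$. By Lemma 6,
$$\sum_jb_j\,\mathrm{poi}(\lambda,j)=(G*\kappa*\varphi)(y)=\int G(y-z/T)\,w(z)\,dz.$$
Put $Y=Ty$ and $A=1+|Y-z|$, so that $f(\lambda)=f(Y^2/T^2)$ and $G(y-z/T)=f(A^2/T^2)$. We have $|A-Y|\le1+|z|$ and $Y\le A+|z|\le A(1+|z|)$. Therefore
$$|G(y-z/T)-f(\lambda)|\le2\Big|\log\frac AY\Big|\le\frac{2|A-Y|}{\min(A,Y)}\le\frac{2(1+|z|)^2}{T\sqrt\lambda}.$$
Since $\int w=1$, property 1 follows with $C_1=4\int(1+|z|)^2|w(z)|\,dz$.

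For property 3, split the integral $\int\psi\rho_j$ at $z^2=K-L$. If $z^2\ge K-L$, then by (3) the distance from $z$ to the support of $G$ is at least $k^{\mathcal C-\mathcal B/2}/6$. Hence $\psi(z)$ is negligible, by (6) with $r$ arbitrarily large. On the remaining set we use $|\psi|\le k^{0.2}$. Under $\rho_j$, the variable $z^2$ has the Gamma distribution of shape $j+\frac12$. It stochastically dominates the Gamma distribution of shape $j$, which is the law of the $j$th arrival time of a unit-rate Poisson process. So
$$\int_{z^2<K-L}\rho_j(z)\,dz\le\Pr[\mathrm{Poi}(K-L)\ge j],$$
which is negligible for $j\ge K-1$ by the gap bound. $\square$

The theorem now follows by splitting a test function at $\Lambda$.

*Proof of the Theorem.* By Lemma 4, we may assume the sample is faithful. The feasible region is compact and, by Lemma 5, nonempty. Let $v$ be any optimal solution and $g$ the corresponding output. At most $k/K$ elements occur $K+2L$ times or more, so Lemma 5 gives
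$$|g|\le|v|+k/K\le n+2k/K.$$

Let $f$ be a test function. Both $h$ and $g$ have mass $1$, so we may subtract a constant to make $f(\Lambda)=0$. Then $f=f_1+f_2$, where $f_1(\lambda)=f(\min(\lambda,\Lambda))$ and $f_2(\lambda)=f(\max(\lambda,\Lambda))$ are again test functions.

*Small probabilities.* Apply Lemma 7 to $f_1$, and let $P(\lambda)=\sum_jb_j\,\mathrm{poi}(\lambda,j)$. Cauchy–Schwarz gives $\sum_xg(x)\sqrt x\le\sqrt{|g|}$, and likewise for $h$. By property 1,
$$|\langle f_1-P,h-g\rangle|\le C_1\frac{\sqrt{|h|}+\sqrt{|g|}}{\sqrt{k\log k}}\le2C_1\sqrt{\frac n{k\log k}}+O(K^{-1/2}).\tag{7}$$
By (1),
$$\langle P,h-g\rangle=\sum_{i\ge1}b_{i-1}\,\frac ik\,\big(E_i(h)-E_i(g)\big).$$
The terms with $i>K$ have negligible sum, by property 3 and because $\sum_i\frac ikE_i(h)=\sum_i\frac ikE_i(g)=1$.

For $1\le i\le K$, we pass from $E_i(h)$ to $E_i(g)$ in three steps, noting that $\mathcal F_i$ and $E_i(h)$ are at most $k$:

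- faithfulness gives $|E_i(h)-\mathcal F_i|\le2t\sqrt k$;
- the fingerprint constraint gives $\sum_{i\le K}|\mathcal F_i-E_i(v)|\le D(v)\sqrt{k+1}\le K^2\sqrt{k+1}$;
- the gap bound shows that $E_i(g)-E_i(v)=\sum_{j\ge K+2L}\mathcal F_j\,\mathrm{poi}(j,i)$ is negligible.

Property 2 now yields
$$|\langle P,h-g\rangle|\le k^{0.2}\cdot\frac Kk\cdot O(K^2\sqrt k)=O(k^{3\mathcal B-0.3}).\tag{8}$$

*Large probabilities.* Let $\hat h$ be the empirical histogram, given by $\hat h(i/k)=\mathcal F_i$. It agrees with $g$ wherever $kx\ge K+2L$. Everywhere else, $|f_2(kx)|\le\log\frac{K+2L}\Lambda\le4L/\Lambda$. Hence
$$|\langle f_2,\hat h-g\rangle|\le8L/\Lambda=O(k^{\mathcal C-\mathcal B}).\tag{9}$$

The function $\lambda f_2(\lambda)$ vanishes on $[0,\Lambda]$ and is $(1+\log k)$-Lipschitz on $[0,k]$. For each $a$ with $\max(N_a,\lambda_a)>\Lambda$, faithfulness gives
$$|N_a-\lambda_a|\le2t\sqrt{\max(N_a,\lambda_a)}\le\frac{2t(N_a+\lambda_a)}{\sqrt\Lambda}.$$
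Since $\sum_a(N_a+\lambda_a)=2k$, we obtain
$$|\langle f_2,h-\hat h\rangle|=\frac1k\Big|\sum_a\big(\lambda_af_2(\lambda_a)-N_af_2(N_a)\big)\Big|\le\frac{4t(1+\log k)}{\sqrt\Lambda}=O(K^{-0.3}\log k).\tag{10}$$

Add (7)–(10) and take the supremum over $f$. Because $\mathcal C<\mathcal B<0.1$, the $O(\cdot)$ terms total at most $k^{-\delta}$ for some $\delta>0$ depending only on $\mathcal B,\mathcal C$. This proves the theorem with $C_0=2C_1$. $\square$

The optimality of $v$ was used only in (7), and the fingerprint constraint only in (8). Leaving $|v|$ and $D(v)$ in those two bounds gives the following counterpart of [1, Proposition 22].

**Proposition 8.** *Let $k,n,p$ be as in the Theorem, and let the sample be faithful. If $v:X\to[0,\infty)$ satisfies the mass constraint, and $g$ is formed from $v$ as in the Algorithm, then*
$$R(h,g)\le C_1\frac{\sqrt n+\sqrt{|v|}}{\sqrt{k\log k}}+O\!\left(\frac{D(v)}{k^{0.2}}\right)+k^{-\delta}.$$

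Thus the program need not be solved exactly. When $k=cn/\log n$, any such $v$ with $|v|=O(n)$ and $D(v)=O(K^2)$ achieves error $O(1/\sqrt c)$.
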